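\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}

\title{A short proof of strong rank reversal in group decisions
by the Eigenvector Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Csat\'o proved that, under the Eigenvector Method, the common favourite of all
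decision-makers can lose its lead when their pairwise comparison matrices are
aggregated by the geometric mean, that four alternatives are necessary and
sufficient for this, and that the cause is right-left asymmetry. We give a short
proof with no numerical computation of eigenvectors. The counterexample rests on
two scalar identities. It works for any $n \geq 4$ alternatives and any positive
value of Saaty's inconsistency index, and it makes the alternative ranked last by
both of two decision-makers the unique winner of the group.

\medskip
\noindent \textbf{\emph{JEL} classification:} C44, D71

\noindent \textbf{\emph{MSC}:} 90B50, 91B08
\end{abstract}

\section{Introduction}

\citet{Csato2017} showed that the Eigenvector Method violates group-coherence for
choice, the requirement that a unanimous first choice should survive the
aggregation of judgements. The violation occurs with four alternatives and
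acceptable inconsistency, but never with fewer alternatives. His proof computes the
right and left eigenvectors of a $4 \times 4$ matrix numerically, and carries their
disagreement through two implications between axioms. The earlier example of
\citet{PerezMokotoff2016} has five alternatives and is numerical as well. These are
the two arguments presented in the recent survey of \citet{BozokiCsato2026}.

This note replaces them with a direct argument:
(1) for every $n \geq 4$, we use a matrix whose right and left eigenvectors are
\emph{the same} vector $(1+\varepsilon, \dots ,1+\varepsilon,1)$, which yields a
strict reversal at once, without any implication between axioms
(Lemma~\ref{LemCycle} and Proposition~\ref{PropReversal});
(2) for methods invariant to row multiplication, we obtain Csat\'o's axiomatic
explanation from one observation: if all alternatives are tied, then each of them
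is a first choice (Proposition~\ref{PropAxioms}).
Perron's theorem is the only outside result that the proofs use.

The ingredients have a history. The matrix belongs to the family introduced by
\citet{Bozoki2014}, who determined its eigenvector in order to study Pareto
inefficiency. The idea of rescaling a matrix and its transpose and then aggregating
them is from \citet{Csato2017}. Right-left asymmetry was discovered by
\citet{JohnsonBeineWang1979}, who noted that it persists near consistency; see also
\citet{Csato2024}. \citet{FurtadoJohnson2026} rescale a matrix to equal weights and
then break the ties by a small rescaling, two devices that appear below. In this
way they prescribe the orders of the right and inverse left eigenvectors, starting
from a matrix that meets a genericity condition, which they check numerically for
$n=4$.

\section{Weights from pairwise comparison matrices} \label{Sec2}

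The alternatives are $1, \dots ,n$. Products, quotients and roots of positive
vectors are taken entrywise, and $\propto$ denotes equality up to a positive factor.

\begin{definition}
\emph{Pairwise comparison matrix}:
A positive $n \times n$ matrix $\bA = [a_{ij}]$ with $a_{ij} a_{ji} = 1$ for all
$i,j$.
\end{definition}

We write $\mathcal{A}^{n \times n}$ for the set of these matrices and $\one$ for
the all-ones matrix.

\begin{definition}
\emph{Weighting method}:
A map $f$ sending each $\bA \in \mathcal{A}^{n \times n}$ to a positive vector
$f(\bA)$ whose $n$ entries sum to one. It ranks the alternatives by
$i \succeq_{\bA} j \iff f_i(\bA) \geq f_j(\bA)$. Alternative $i$ is a
\emph{first choice} in $\bA$ if $i \succeq_{\bA} j$ for all $j$.
\end{definition}

By Perron's theorem \citep[Chapter~8]{HornJohnson2013}, a positive square matrix
$\bA$ has exactly one positive right eigenvector up to a scalar factor, and its
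eigenvalue is the spectral radius $\lambda_{\max}(\bA)$.

\begin{definition}
\emph{Eigenvector Method} \citep{Saaty1980}:
The weighting method $\bw^{EM}$ that selects this eigenvector.
\end{definition}

Hence, to find $\bw^{EM}(\bA)$, it is enough to exhibit a positive eigenvector.
Saaty's \emph{inconsistency index} is $CI(\bA) = (\lambda_{\max}(\bA)-n)/(n-1)$.
It is regarded as acceptable below one tenth of a tabulated positive constant
$RI_n$, where $RI_4 \approx 0.9$.

\begin{definition}
\emph{Rescaling}:
For a positive vector $\bd$ and $\bA \in \mathcal{A}^{n \times n}$, let
$\bd * \bA = [d_i a_{ij} / d_j] \in \mathcal{A}^{n \times n}$.
\end{definition}

The matrices $\bd * \one = [d_i/d_j]$ are called \emph{consistent}.

\begin{axiom}
\emph{Invariance to row multiplication} ($IRM$):
$f(\bd * \bA) \propto \bd \, f(\bA)$ for all $\bA$ and all positive $\bd$.
\end{axiom}

\citet{Csato2017} requires this when only one entry of $\bd$ differs from $1$.
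The two forms are equivalent, as the alternatives can be rescaled one at a time.

\begin{lemma} \label{LemScale}
The Eigenvector Method has property $IRM$, and rescaling does not change $CI$.
In particular, $\bw^{EM}(\bd * \one) \propto \bd$.
\end{lemma}

\begin{proof}
If $\bA \bw = \lambda \bw$, then
$\sum_j (d_i a_{ij}/d_j) \, d_j w_j = \lambda d_i w_i$ for every $i$.
For $\bA = \one$, take $\bw$ constant.
\end{proof}

\section{Properties of weighting methods} \label{Sec3}

Throughout this section, $\bA^{(1)}, \dots ,\bA^{(k)} \in \mathcal{A}^{n \times n}$
are arbitrary matrices, one for each decision-maker, and $k \geq 1$ is arbitrary,
too.

\begin{definition}
\emph{Aggregate} \citep{AczelSaaty1983}:
The entrywise geometric mean
\[
\bar{\bA} = \bA^{(1)} \oplus \dots \oplus \bA^{(k)}
= \left[ \bigl( a_{ij}^{(1)} \cdots a_{ij}^{(k)} \bigr)^{1/k} \right].
\]
\end{definition}

Two identities can be read off from the definition:
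\begin{equation} \label{EqAgg}
\bA \oplus \bA^\top = \one, \qquad
\bigoplus_{\ell=1}^k \bigl( \bd^{(\ell)} * \bA^{(\ell)} \bigr)
= \bigl( \bd^{(1)} \cdots \bd^{(k)} \bigr)^{1/k} * \bar{\bA}.
\end{equation}

The next four axioms are those used by \citet{Csato2017}, applied to the ranking
that $f$ induces. The first of them originates with \citet{PerezMokotoff2016}.

\begin{axiom}
\emph{Group-coherence for choice} ($GCC$):
If $i$ is a first choice in every $\bA^{(\ell)}$, then it is a first choice in
$\bar{\bA}$. If, in addition, it is the only first choice in some $\bA^{(\ell)}$,
then it is the only one in $\bar{\bA}$.
\end{axiom}

\begin{axiom}
\emph{Aggregation invariance} ($AI$):
If $i \succeq j$ in every $\bA^{(\ell)}$, then $i \succeq j$ in $\bar{\bA}$.
If, in addition, $i \succ j$ in some $\bA^{(\ell)}$, then $i \succ j$ in
$\bar{\bA}$.
\end{axiom}

\begin{axiom}
\emph{Anonymity} ($ANO$):
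Relabelling the alternatives in a matrix relabels its ranking in the same way.
\end{axiom}

In particular, an anonymous method ties all alternatives in $\one$.

\begin{axiom}
\emph{Inversion} ($INV$):
$i \succeq_{\bA} j \iff j \succeq_{\bA^\top} i$ for all $\bA$, $i$ and $j$.
\end{axiom}

The vector $\bw^{EM}(\bA^\top)$ is the positive left eigenvector of $\bA$. For the
Eigenvector Method, a failure of $INV$ is therefore \emph{right-left asymmetry}:
the right eigenvector and the entrywise inverse of the left one give different
rankings.

The last property is a familiar feature of the row geometric mean
\citep{BarzilaiCookGolany1987, BarzilaiGolany1994}.

\begin{axiom}
\emph{Commutation with aggregation} ($COM$):
$f(\bar{\bA}) \propto \bigl( f(\bA^{(1)}) \cdots f(\bA^{(k)}) \bigr)^{1/k}$.
\end{axiom}

Every weighting method obeys
\begin{equation} \label{EqChain}
COM \Longrightarrow AI \Longrightarrow GCC.
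\end{equation}
The first implication holds because a geometric mean is strictly increasing in each
argument. For the second, apply $AI$ to the common first choice $i$ and each
$j \neq i$.

\section{Analysis of the Eigenvector Method} \label{Sec4}

\begin{lemma} \label{LemCycle}
Let $n \geq 4$, $\varepsilon > 0$ and
$\bu = (1+\varepsilon, \dots ,1+\varepsilon,1)$. There is a matrix
$\bM \in \mathcal{A}^{n \times n}$ with
\[
\bw^{EM}(\bM) = \bw^{EM}(\bM^\top) \propto \bu
\qquad \text{and} \qquad CI(\bM) = CI(\bM^\top) = \varepsilon.
\]
Thus alternative $n$ is strictly last in both $\bM$ and $\bM^\top$, and the
Eigenvector Method violates $INV$.
\end{lemma}

\begin{proof}
Let $\lambda = n + (n-1)\varepsilon$ be the sum of the entries of $\bu$. Since
$q + 1/q - 2$ takes every positive value on $q>1$, we can choose $q$ such that
\[
(q + 1/q - 2)(1+\varepsilon) = \lambda \varepsilon.
\]
Place the alternatives $1, \dots ,n-1$ on a circle. As $n-1 \geq 3$, the successor
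and the predecessor of each are different. Put $m_{ij} = q$ and $m_{ji} = 1/q$
whenever $j$ is the successor of $i$, and let all other entries be $1$.

Row $n$ consists of ones, while in a row $i<n$ two of the ones are replaced by $q$
and $1/q$, both in columns other than $n$. Therefore
\[
(\bM \bu)_n = \lambda = \lambda u_n, \qquad
(\bM \bu)_i = \lambda + (q + 1/q - 2)(1+\varepsilon) = \lambda u_i \quad (i<n).
\]
Transposition only exchanges $q$ and $1/q$, so $\bM^\top \bu = \lambda \bu$, too.
Finally, $(\lambda - n)/(n-1) = \varepsilon$.
\end{proof}

\begin{proposition} \label{PropReversal}
Let $n \geq 4$ and $\varepsilon > 0$. There are
$\bA, \bB \in \mathcal{A}^{n \times n}$ with $CI(\bA) = CI(\bB) = \varepsilon$ and
a consistent aggregate such that the Eigenvector Method gives the ranking
\[
1 \succ 2 \succ \dots \succ n \ \text{ in both $\bA$ and $\bB$,} \qquad
n \succ 1 \succ \dots \succ n-1 \ \text{ in $\bA \oplus \bB$.}
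\]
\end{proposition}

\begin{proof}
Choose $\bd$ with $1+\varepsilon > d_n > d_1 > \dots > d_{n-1} = 1$, and set
$\bA = \bd * \bM$ and $\bB = \bd * \bM^\top$. By Lemmata~\ref{LemScale} and
\ref{LemCycle}, both matrices have index $\varepsilon$ and weights proportional to
the strictly decreasing vector
\[
\bd \, \bu = \bigl( (1+\varepsilon) d_1, \dots ,(1+\varepsilon) d_{n-1}, d_n \bigr).
\]
By \eqref{EqAgg}, $\bA \oplus \bB = \bd * \one$, whose weights are proportional to
$\bd$.
\end{proof}

For example, let $n=4$ and $\varepsilon = 0.05$, an acceptable level of
inconsistency. Then $q + 1/q = 2 + 83/420$, so $q \approx 1.554$, and one may take
\[
\bM = \begin{bmatrix}
1 & q & 1/q & 1 \\
1/q & 1 & q & 1 \\
q & 1/q & 1 & 1 \\
1 & 1 & 1 & 1
\end{bmatrix}, \qquad
\bd = \begin{bmatrix} 1.02 \\ 1.01 \\ 1 \\ 1.03 \end{bmatrix}, \qquad
\bd \, \bu = \begin{bmatrix} 1.071 \\ 1.0605 \\ 1.05 \\ 1.03 \end{bmatrix}.
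\]
Up to normalization, $\bd \, \bu$ is the exact weight vector of both
decision-makers, and $\bd$ is that of the group. The common favourite is strictly
overtaken, whereas the example displayed by \citet{Csato2017} ends in a tie for
first place.

Minimality depends on the known fact that the eigenvector is the row geometric mean
if $n \leq 3$ \citep{CrawfordWilliams1985}. Its proof is included.

\begin{lemma} \label{LemSmall}
For $n \leq 3$, the Eigenvector Method has properties $COM$ and $INV$.
\end{lemma}

\begin{proof}
Let $r_i = (a_{i1} \cdots a_{in})^{1/n}$. Reciprocity gives $r_1 \cdots r_n = 1$,
so every row of $\bB = (1/\br) * \bA$ has product $1$. If $n \leq 2$, this forces
$\bB = \one$. If $n=3$, it forces $b_{12} = b_{23} = b_{31} =: t$, so every row has
sum $1 + t + 1/t$. In either case $\bw^{EM}(\bB)$ is constant, and
$\bw^{EM}(\bA) \propto \br$ by Lemma~\ref{LemScale}. Now $COM$ holds because the
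geometric means over a row and over the decision-makers can be interchanged, and
$INV$ holds because transposition replaces $\br$ by $1/\br$.
\end{proof}

\begin{corollary} \label{CorMain}
The Eigenvector Method satisfies group-coherence for choice if and only if
$n \leq 3$. The same is true of aggregation invariance and of inversion. For
$n \geq 4$, all three violations occur at arbitrarily small positive inconsistency.
\end{corollary}

\begin{proof}
For $n \leq 3$, use Lemma~\ref{LemSmall} and \eqref{EqChain}. For $n \geq 4$,
Lemma~\ref{LemCycle} refutes $INV$, and alternatives $1$ and $n$ in
Proposition~\ref{PropReversal} refute both $GCC$ and $AI$.
\end{proof}

It remains to recover the general explanation given by \citet{Csato2017}: under
$IRM$, the two group axioms are equivalent, and an anonymous method that violates
inversion must violate both.

\begin{proposition} \label{PropAxioms}
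Let $f$ be a weighting method with property $IRM$. Then $GCC$, $AI$ and $COM$ are
equivalent for $f$. If $f$ is also anonymous, each of them implies
$f(\bA^\top) \propto 1/f(\bA)$ for all $\bA$, and hence $INV$.
\end{proposition}

\begin{proof}
By \eqref{EqChain}, the equivalence needs only $GCC \Rightarrow COM$. Let
$\bg = \bigl( f(\bA^{(1)}) \cdots f(\bA^{(k)}) \bigr)^{1/k}$, and rescale each
$\bA^{(\ell)}$ by $1/f(\bA^{(\ell)})$. By $IRM$, each rescaled matrix has constant
weights, so \emph{every} alternative is a first choice of every decision-maker.
By $GCC$, every alternative is then a first choice in their aggregate, which is
$(1/\bg) * \bar{\bA}$ by \eqref{EqAgg}. By $IRM$ again, $f(\bar{\bA})/\bg$ is
constant. This is $COM$.

Applying $COM$ to $\bA \oplus \bA^\top = \one$ gives
$f(\bA) f(\bA^\top) \propto f(\one)^2$, and $f(\one)$ is constant under $ANO$.
\end{proof}

\section{Conclusions} \label{Sec5}

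The reversal has a simple mechanism. The Eigenvector Method gives the members of a
preference cycle an advantage over a neutral outsider, by a factor of exactly
$1 + CI$ in Lemma~\ref{LemCycle}, whichever way the cycle runs. Two opposite cycles
cancel in the aggregate, and the advantage disappears. An outsider with a head
start smaller than this factor is thus last for both decision-makers and first for
the group. A cycle takes three alternatives, and the outsider is the fourth.

Consequently, for $n \geq 4$, no positive threshold on $CI$ can restore
group-coherence for choice. As in \citet{Csato2017}, judgements here are arbitrary
positive numbers; we make no claim about thresholds for judgements restricted to a
discrete scale.

\begin{thebibliography}{99}

\bibitem[Acz\'el and Saaty(1983)]{AczelSaaty1983}
Acz\'el, J. and Saaty, T.~L. (1983).
Procedures for synthesizing ratio judgements.
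\emph{Journal of Mathematical Psychology}, 27(1):93--102.

\bibitem[Barzilai et~al.(1987)]{BarzilaiCookGolany1987}
Barzilai, J., Cook, W.~D., and Golany, B. (1987).
Consistent weights for judgements matrices of the relative importance of
alternatives.
\emph{Operations Research Letters}, 6(3):131--134.

\bibitem[Barzilai and Golany(1994)]{BarzilaiGolany1994}
Barzilai, J. and Golany, B. (1994).
AHP rank reversal, normalization and aggregation rules.
\emph{INFOR}, 32(2):57--64.

\bibitem[Boz\'oki(2014)]{Bozoki2014}
Boz\'oki, S. (2014).
Inefficient weights from pairwise comparison matrices with arbitrarily small
inconsistency.
\emph{Optimization}, 63(12):1893--1901.

\bibitem[Boz\'oki and Csat\'o(2026)]{BozokiCsato2026}
Boz\'oki, S. and Csat\'o, L. (2026).
Theoretical properties of the eigenvector method.
arXiv:2603.24274.

\bibitem[Crawford and Williams(1985)]{CrawfordWilliams1985}
Crawford, G. and Williams, C. (1985).
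A note on the analysis of subjective judgment matrices.
\emph{Journal of Mathematical Psychology}, 29(4):387--405.

\bibitem[Csat\'o(2017)]{Csato2017}
Csat\'o, L. (2017).
Eigenvector Method and rank reversal in group decision making revisited.
\emph{Fundamenta Informaticae}, 156(2):169--178. arXiv:1706.03606.

\bibitem[Csat\'o(2024)]{Csato2024}
Csat\'o, L. (2024).
Right-left asymmetry of the eigenvector method: A simulation study.
\emph{European Journal of Operational Research}, 313:708--717.

\bibitem[Furtado and Johnson(2026)]{FurtadoJohnson2026}
Furtado, S. and Johnson, C.~R. (2026).
Existence of reciprocal matrices with specified orders for the right and inverse
left Perron eigenvectors.
arXiv:2605.16267.

\bibitem[Horn and Johnson(2013)]{HornJohnson2013}
Horn, R.~A. and Johnson, C.~R. (2013).
\emph{Matrix Analysis}. Cambridge University Press, second edition.

\bibitem[Johnson et~al.(1979)]{JohnsonBeineWang1979}
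Johnson, C.~R., Beine, W.~B., and Wang, T.~J. (1979).
Right-left asymmetry in an eigenvector ranking procedure.
\emph{Journal of Mathematical Psychology}, 19(1):61--64.

\bibitem[P\'erez and Mokotoff(2016)]{PerezMokotoff2016}
P\'erez, J. and Mokotoff, E. (2016).
Eigenvector priority function causes strong rank reversal in group decision making.
\emph{Fundamenta Informaticae}, 144(3--4):255--261.

\bibitem[Saaty(1980)]{Saaty1980}
Saaty, T.~L. (1980).
\emph{The Analytic Hierarchy Process}. McGraw-Hill, New York.

\end{thebibliography}

\end{document}
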